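# Discrepancy Minimization and Kernel Regularization: Sharp Thresholds and Exact Asymptotics for General Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many source points the discrepancy minimization algorithm of Cortes and Mohri needs to reduce the discrepancy to zero. We prove that in high dimension its probability of success jumps from zero to one at a critical sample size, and we give an exact variational formula for that size. The features need only satisfy moment, overlap and non-degeneracy conditions. These hold, for example, for polynomial kernels of any fixed degree and log-concave domains at bounded relative entropy. The proof rests on a second result, which gives the limiting optimal value and the limiting law of each prediction for kernel-based regularization with any Lipschitz convex loss. That result requires only a bound on the norm of the features and on their one-dimensional moments of some order $p>4$. It assumes no independence among the features, no concentration of measure and no Gaussian equivalence. We show that Gaussian equivalence predicts the wrong threshold even for two Gaussian domains. Our results also extend the separability thresholds of Cover and of Candès and Sur to general distributions.

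*Key words:* learning theory, domain adaptation, sample reweighting, phase transitions.

## 1 Introduction

When training and test points follow different distributions, a common remedy is to reweight the training sample. Importance weighting uses the density ratio of the target $P$ to the source $Q$. Chatterjee and Diaconis [5] determined the sample size it requires, and it can behave poorly even for two Gaussians [7]. Cortes and Mohri [8] instead choose the weights that minimize the *discrepancy*, a distance adapted to the loss and the hypothesis set. Their guarantees are strongest when this minimum is zero. For a realizable regression problem, the learner then returns the very hypothesis it would have obtained from labeled target data. Their analysis does not say how large the source sample must be for this to happen. The same question arises for kernel mean matching [18] and for balancing weights in causal inference [1].

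Geometrically, the question is whether a given point lies in the convex hull of $m$ random feature vectors in $\mathbb R^D$. For distributions in general position that are symmetric about that point, the threshold is $m=2D$, by results of Wendel [26] and Cover [9]. Wagner and Welzl [24] showed that symmetry is the most favorable case among continuous distributions. A shift between domains destroys this symmetry. For general distributions, Hayakawa, Lyons and Oberhauser [16] placed the required size between $1/(2\alpha)$ and $\lceil 3D/\alpha\rceil$, where $\alpha$ is the halfspace depth of the point. These bounds neither locate the transition nor show that it is sharp.

Exact results for asymmetric problems go back to Gardner [12]. Gordon's comparison method [13, 23] provides them for Gaussian data, as in the theorem of Candès and Sur [2] on the existence of the logistic maximum likelihood estimate. Extensions are known for elliptical models [11, 22]. Universality theorems cover features whose relevant projections are approximately Gaussian [17, 20, 21], and mixtures of such features [10]. Recent work identifies corrections when this property fails, for factor mixtures [19] and for quadratically scaled random features [25]. Yaakoubi et al. [27] propose such a correction for concentrated designs, by a partly heuristic extension of Gordon's method. The features that define the discrepancy are products of hypotheses, evaluated under a general source distribution. To our knowledge, none of these results covers them.

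In this paper, we give an exact theory that requires no generative model for the features. Section 2 describes the scenario and defines the critical sample size. In Section 3, we first reduce kernel-based regularization to a deterministic variational problem (Theorem 1). We then prove that the critical size is a sharp threshold for zero discrepancy (Theorem 2), and give a scalar formula for it when quadratic forms of the features concentrate (Theorem 3). Section 4 applies these results to log-concave and Gaussian domains and to classification.

Our proof uses the leave-one-out method as developed by El Karoui [11], and Chatterjee's idea of combining resampling with Stein's method [4]. The description of a prediction as a non-Gaussian mean plus Gaussian noise appears, for particular models, in [19, 25, 27]. Here we derive the Gaussian term from the randomness of the training sample, with the test point held fixed. Its variance may therefore depend on the test point, and moment bounds suffice.

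## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The variable $Z$ is standard normal and independent of all data. The positive constants $c,C$ may change from line to line.

### 2.1 Learning scenario

The learner receives points $x_1,\dots,x_m$ drawn i.i.d. from $Q$. The target $P$ is fixed, and may be the empirical distribution of an independent unlabeled sample. The hypothesis set $H$ is a ball centered at the origin of a finite-dimensional reproducing kernel Hilbert space. For the squared loss and a distribution $q$ on the sample, the discrepancy is

$$\operatorname{disc}(P,q)=\max_{h,h'\in H}\big|\mathbb E_P(h-h')^2-\mathbb E_q(h-h')^2\big|.$$

The algorithm of [8] minimizes this quantity over $q$ and then trains on the reweighted sample.

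Let $\mathcal F$ be the span of the constant function and the products $hh'$ with $h,h'\in H$. Let $\mathcal F_0=\{f\in\mathcal F:\mathbb E_Pf=0\}$, and let the coordinates of $\xi(x)\in\mathbb R^D$ form a basis of $\mathcal F_0$. By polarization,

$$\operatorname{disc}(P,q)=0\iff\sum_{i=1}^m q_i\,\xi(x_i)=0.\tag{1}$$

Our general results use only the right-hand side of (1), so they apply to any random vector $\xi$.

### 2.2 Regularity and the critical sample size

The solvability of (1) is unaffected by a change of basis or by a positive rescaling of each vector. We assume that $\xi\neq0$ almost surely and set $\phi=\sqrt D\,\xi/|\xi|$.

**Definition 1** A sequence of problems with $D\to\infty$ is *regular* if, for some choice of bases and some fixed $p>4$ and $\kappa$, the following conditions hold under $Q$.

- **(R1)** $\mathbb E|e\cdot\phi|^p\le\kappa$ for all unit vectors $e$.
- **(R2)** $\mathbb E(e\cdot\phi)_+\ge1/\kappa$ for all unit vectors $e$.
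- **(R3)** For each $\gamma>0$ there is $t>0$ such that, for large $D$, $\Pr[|\Pi\phi|^2\le tD]\le\gamma$ for all orthogonal projections $\Pi$ of rank at least $\gamma D$.

Condition (R2) expresses overlap between the domains. Condition (R3) prevents a fixed fraction of the source from lying near a subspace of large codimension.

For $a\in\mathbb R^D$ and $B\in\mathbb R^{D\times D}$, let

$$Y_{a,B}=a\cdot\phi+|B^\top\phi|\,Z.$$

**Definition 2** The *critical sample size* $m^*$ is given by

$$\frac1{m^*}=\inf\Big\{\big\|\mathbb E[\psi\psi^\top]\big\|\;:\;\phi^\top B\psi\ge Y_{a,B}\ \text{almost surely}\Big\},\tag{2}$$

where the infimum is over $a$, $B\ne0$ and functions $\psi=\psi(x,Z)\in\mathbb R^D$.

This quantity depends only on $P$, $Q$ and $\mathcal F$. Informally, $a$ and $BB^\top$ are the mean and covariance of a vector separating the sample from the origin, and $Y_{a,B}$ is its value at a fresh point. The term $\phi^\top B\psi$ is the correction that the point receives when it joins the sample.

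As an illustration, let $\phi$ be symmetric, with $\mathbb E\phi\phi^\top=I$ and no mass on any hyperplane through the origin. The choice $a=0$, $B=I/\sqrt D$, $\psi=Z_+\phi/\sqrt D$ gives $m^*\ge2D$. Conversely, any feasible $\psi$ satisfies $|\psi|\ge(Z+a\cdot\phi/|B^\top\phi|)_+$, so $\mathbb E|\psi|^2\ge1/2$ by symmetry and convexity. Thus $m^*=2D$, which is Wendel's value.

## 3 Theoretical Analysis

### 3.1 Exact asymptotics for kernel-based regularization algorithms

In this subsection, $\phi=\phi(x)$ is any feature vector, in any finite dimension, and $x$ may include a label. Fix $p>4$, $\kappa$ and $\lambda>0$. We call a random vector $\phi$ *admissible* if

$$|\phi|^2\le\kappa m\ \text{ almost surely},\qquad \mathbb E|e\cdot\phi|^p\le\kappa\ \text{ for all unit vectors }e.$$

Let each loss $\ell_x:\mathbb R\to\mathbb R$ be convex and $\kappa$-Lipschitz, with $|\ell_x(0)|\le\kappa$, and let $|b|\le\kappa$. With $\phi_i=\phi(x_i)$, define

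$$\widehat V=\min_u\ \frac1m\sum_{i=1}^m\ell_{x_i}(\phi_i\cdot u)+b\cdot u+\frac\lambda2|u|^2,\tag{3}$$

and let $\hat u$ be the minimizer. This family includes support vector machines, support vector regression and logistic regression, with or without bounded importance weights. Its deterministic counterpart is

$$V=\inf_{a,\,B,\ \mathbb E\psi\psi^\top\preceq I}\ \mathbb E\,\ell_x\Big(Y_{a,B}+\frac{\phi^\top B\psi}{\sqrt m}\Big)+b\cdot a+\frac\lambda2\big(|a|^2+\|B\|_F^2\big).\tag{4}$$

**Theorem 1 (Exact asymptotics)** *There are a sequence $\epsilon_m\to0$ and a constant $C$, depending only on $p,\kappa,\lambda$, such that for every admissible $\phi$,*

$$\mathbb E|\widehat V-V|\le\epsilon_m.$$

*Moreover, let $(a,B,\psi)$ be within $\delta$ of the infimum in (4), and let $\phi_0$ be any admissible vector independent of the sample. Then*

$$\mathbb E_{\phi_0}\,d_W\Big(\operatorname{Law}(\hat u\cdot\phi_0\mid\phi_0),\ \mathcal N\big(a\cdot\phi_0,\,|B^\top\phi_0|^2\big)\Big)\le\epsilon_m+C\sqrt\delta,$$

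*where $d_W$ is the Wasserstein distance of order one.*

The proofs of the three theorems of this section are given in the appendix.

The vector $\phi_0$ may be drawn from the target domain. The theorem therefore determines the expected target error for any Lipschitz loss, up to a vanishing term. It also gives the optimal value of kernel mean matching with capped weights. Indeed, for $\ell(t)=Lt_+$ and $\lambda=1$, the minimax theorem yields

$$\widehat V=-\frac12\min_{w\in[0,L]^m}\Big|b+\frac1m\sum_{i=1}^m w_i\phi_i\Big|^2.\tag{5}$$

### 3.2 The threshold for zero discrepancy

We now return to the normalized vector $\phi$ of Section 2.2.

**Theorem 2 (Sharp threshold)** *For every regular sequence and every fixed $\epsilon\in(0,1)$,*

$$\Pr\Big[\min_q\operatorname{disc}(P,q)=0\Big]\longrightarrow\begin{cases}0&\text{if }m\le(1-\epsilon)m^*,\\[2pt] 1&\text{if }m\ge(1+\epsilon)m^*.\end{cases}$$

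*In the second case, if $m=O(D)$, then with probability tending to one there is a minimizer for which all the numbers $q_i|\xi(x_i)|$ are within a constant factor of one another.*

To analyze (2), we define the *cost* of a nonnegative variable $\zeta=\zeta(x,Z)$ by

$$N_B(\zeta)=\inf\big\{\|\mathbb E\psi\psi^\top\|^{1/2}:\phi^\top B\psi\ge\zeta\ \text{almost surely}\big\}.$$

The cost is monotone, positively homogeneous and subadditive in $\zeta$. It is nonincreasing in $BB^\top$, because $B_1B_1^\top\succeq BB^\top$ implies $B=B_1U$ for a contraction $U$. Setting $\psi$ to zero where $Y_{a,B}<0$ shows that

$$1/\sqrt{m^*}=\inf_{a,\,B\neq0}N_B\big((Y_{a,B})_+\big).\tag{6}$$

By scaling and polar decomposition, it suffices to consider *normalized* pairs, meaning that $B\succeq0$ and $|a|^2+\|B\|_F^2=1$.

**Lemma 1** *For a regular sequence and $B\succeq0$, the following hold.*

- *(a) $\mathbb E\zeta\le C\operatorname{Tr}(B)\,N_B(\zeta)$ whenever the cost is finite.*
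- *(b) $N_B(\zeta)\le C\|\zeta/(\phi^\top B\phi)\|_4$, with the convention $0/0=0$.*
- *(c) If $(a,B)$ is normalized, then $\mathbb E(Y_{a,B})_+\ge c$ and $\|Y_{a,B}\|_p\le C$.*
- *(d) For any $c_0,\gamma>0$ there is $t>0$ such that, for large $D$, the conditions $\|B\|_F\le1$ and $\operatorname{Tr}B\ge c_0\sqrt D$ imply $\Pr[\phi^\top B\phi\le t\sqrt D]\le\gamma$.*

*In particular, $cD\le m^*\le CD$.*

*Proof.* For (a), use $\mathbb E\phi^\top B\psi\le\operatorname{Tr}(B)\|\mathbb E\psi\phi^\top\|$, the Cauchy–Schwarz inequality and (R1). For (b), take $\psi=\zeta\phi/(\phi^\top B\phi)$ and argue in the same way.

For (c), note that $Y_{a,B}$ has the law of $\phi\cdot(a+BG)$, where $G$ is an independent standard Gaussian vector. Apply (R1) and (R2) given $G$, and then the equivalence of the moments of $|a+BG|$.

For (d), the eigenvalues of $B$ above $c_0/(2\sqrt D)$ sum to at least $c_0\sqrt D/2$. Since $\|B\|_F\le 1$, there are at least $c_0^2D/4$ of them, and (R3) applies to their eigenspace.

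Finally, (a), (c) and $\operatorname{Tr}B\le\sqrt D$ give $m^*\le CD$. Part (b) with $a=0$ and $B=I/\sqrt D$ gives $m^*\ge cD$. □

### 3.3 A scalar formula

The matrix $B$ can be eliminated when the quadratic forms of $\phi$ concentrate.

**Theorem 3 (Scalar formula)** *Suppose that a regular sequence satisfies*

$$\sup_{\|T\|\le1}\mathbb E\big|\phi^\top T\phi-\operatorname{Tr}T\big|=o(D).\tag{7}$$

*Then $m^*=(1+o(1))\,D/s$, where $s=\min_a\mathbb E(Z+a\cdot\phi)_+^2$.*

## 4 Applications

Throughout this section, $k$ is fixed and $d\to\infty$. We consider two kernels on $\mathbb R^d$. For the polynomial kernel $(1+x\cdot x')^k$, we have $D=\binom{d+2k}{2k}-1$. For the linear kernel $x\cdot x'$, we take $k=1$ and have $D=d(d+1)/2$. The basis $\xi$ is chosen orthonormal in $L^2(Q)$.

### 4.1 Log-concave domains

We use two known facts about log-concave distributions.

- A nonzero polynomial $f$ of degree at most $n$ satisfies $\|f\|_q\le C_{n,q}\|f\|_1$ and $\Pr[|f|\le t\|f\|_1]\le C_nt^{1/n}$, with constants independent of $d$ [3].
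- An isotropic log-concave vector satisfies $\Pr[|x|\le\sqrt d/2]\le Ce^{-c\sqrt d}$ [15].

**Proposition 1** *Let $Q$ be a centered log-concave density. Suppose that, for a fixed $\alpha>0$,*

$$Q(f>\mathbb E_Pf)\ge\alpha\quad\text{for all nonconstant }f\in\mathcal F.\tag{8}$$

*Then the sequence is regular, and the weights of Theorem 2 satisfy $\max_iq_i\le C/m$ with probability tending to one.*

*Condition (8) holds if $P$ is log-concave and $\mathrm{KL}(P\|Q)=O(1)$. It also holds, with probability tending to one, for the empirical distribution of $n$ points drawn from such a $P$, if $n/D\to\infty$.*

*Proof.* A linear change of variables preserves $\mathcal F$, so we may assume that $Q$ is isotropic. Let $f_0$ complete $\xi$ to an orthonormal basis of $\mathcal F$. Testing with $f(x')=(x\cdot x')^{2k}$ gives

$$|\xi(x)|^2+f_0(x)^2=\sup_{f\in\mathcal F}\frac{f(x)^2}{\|f\|_2^2}\ge c|x|^{4k}.$$

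Each moment of $f_0$ is bounded, and $D$ is of order $d^{2k}$. Hence $\Pr[|\xi|^2\le cD]=O(D^{-4})$, which gives (R1) with $p=8$.

By Markov's inequality, $|\xi|^2\le D/\gamma$ with probability at least $1-\gamma$. Condition (R3) now follows from the small-ball bound for the polynomial $|\Pi\xi|^2$, whose mean is the rank of $\Pi$. Condition (R2) follows from (8) and the small-ball bound for $e\cdot\xi$. With probability tending to one, all sample points have $|\xi|^2\ge cD$ and at least a third have $|\xi|^2\le2D$. This gives the bound on the weights.

If $P$ is log-concave, moment equivalence and the Paley–Zygmund inequality give $P(f>\mathbb E_Pf+c\operatorname{sd}_Pf)\ge c$. The inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ transfers this lower bound to $Q$. For the empirical distribution $\widehat P$, it remains to note that $\sup_f|\mathbb E_{\widehat P}f-\mathbb E_Pf|/\operatorname{sd}_Pf$ has second moment $D/n$. □

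### 4.2 Gaussian source domains

**Corollary 1** *If $Q=\mathcal N(0,I_d)$ and (8) holds, then the discrepancy can be reduced to zero starting at the sharp threshold*

$$m^*=(1+o(1))\,\frac{D}{\min_{f\in\mathcal F}\ \mathbb E_{x\sim Q,\,Z}\big(Z+f(x)-\mathbb E_Pf\big)_+^2}.$$

*Proof.* Let $\Xi_j$ be the vector of orthonormal Hermite polynomials of degree at most $j$. The differentiation rule for these polynomials gives $|\partial_1\Xi_{2k}|^2\le2k|\Xi_{2k-1}|^2$. By rotation invariance, the same bound holds in every unit direction. Since $\xi$ is a contraction of $\Xi_{2k}$, the Gaussian Poincaré inequality and moment equivalence give, for $\|T\|\le1$,

$$\operatorname{Var}(\xi^\top T\xi)\le8k\,\mathbb E\big[|\Xi_{2k-1}|^2|\Xi_{2k}|^2\big]\le CD^2/d.$$

Thus $|\xi|^2/D\to1$ in $L^2$, and (7) holds. Also, $\|a\cdot(\phi-\xi)\|_2\to0$ uniformly over bounded $a$. By overlap, the minimizer defining $s$ is bounded whether we use $\phi$ or $\xi$. We may therefore replace $\phi$ by $\xi$ in Theorem 3. □

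For example, take the linear kernel and $P=\mathcal N(0,\operatorname{diag}(\sigma^2,1,\dots,1))$ with $\sigma\ge 1$ fixed. Conditioning on the first coordinate and applying Jensen's inequality, we obtain

$$m^*\sim\frac{d^2}{2s(\sigma)},\qquad s(\sigma)=\min_{t\in\mathbb R}\mathbb E\big(Z+t(X^2-\sigma^2)\big)_+^2,$$

where $X$ is an independent standard normal variable. For $\sigma=1$, the threshold is $d^2$. For $\sigma^2\ge2$, the importance weights have infinite variance. Nevertheless, just above the threshold, weights of size $O(1/m)$ achieve zero discrepancy.

This threshold cannot be obtained by Gaussian equivalence. Replacing the features by a Gaussian vector with the same mean and covariance replaces $X^2$ by $1+\sqrt2X$. The choice $t=1$ then bounds the minimum by $e^{-\sigma^4/7}$ for large $\sigma$. The true value satisfies $s(\sigma)\ge\frac12\Pr[X^2>\sigma^2]\ge e^{-\sigma^2}$ for large $\sigma$. The Gaussian prediction is thus too large by a factor that is unbounded in $\sigma$.

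### 4.3 Separability of labeled samples

**Corollary 2** *Let $x$ have a log-concave density and let $y\in\{-1,+1\}$. Suppose that, on a set of probability at least $\alpha$, each label has conditional probability at least $\alpha$, where $\alpha>0$ is fixed. Let $\xi=y\,\Xi(x)$, where $\Xi$ is an orthonormal basis of the polynomials of degree at most $k$. Then $m^*$ is a sharp threshold above which the sample ceases to be separable by such a polynomial. For Gaussian $x$, we have $m^*\sim D/\min_f\mathbb E(Z+yf(x))_+^2$, with $f$ ranging over these polynomials.*

*Proof.* Strict separability is equivalent to the right-hand side of (1) having no solution. After an affine change of variables, (R1), (R3) and, in the Gaussian case, (7) are verified as above. They do not depend on the sign $y$. The condition on the labels and the small-ball bound give (R2). □

For $k=1$, Gaussian inputs and logistic labels, this is the formula of Candès and Sur [2].

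## 5 Conclusion

We showed that discrepancy minimization has a sharp sample-size threshold and identified it for general feature distributions. The main tool was an exact asymptotic description of regularized convex learning that requires only norm and moment bounds and permits different source and target domains.

The threshold theorem concerns finite-dimensional hypothesis spaces and overlap bounded away from zero. Two questions remain open: the exact threshold when the overlap vanishes with the dimension, and the limiting value of the minimal discrepancy below the threshold.

# Appendix

## A Proof of Theorem 1

We first measure the effect of adding one point to the sample. We use these estimates to show that predictions satisfy an approximate Gaussian integration by parts formula. This yields equations for the mean and covariance of $\hat u$, which we then identify as optimality conditions for (4).

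### A.1 Smoothing and notation

Convolve each loss with a logistic density of scale $\tau$. This changes the loss uniformly by $O(\tau)$, so it changes $\widehat V$ and the objective of (4) by $O(\tau)$. By strong convexity, it changes $\hat u$ by $O(\sqrt\tau)$. The first two derivatives of the logistic density are bounded by multiples of the density itself. We may therefore assume that

$$|\ell'|\le C,\qquad0\le\ell''\le C,\qquad|\ell'''|+|\ell''''|\le C\ell'',\tag{A.1}$$

and let $\tau\to0$ after $m\to\infty$. The constant multiplying $\sqrt\delta$ in the theorem will not depend on $\tau$. All $o(1)$ terms below are uniform over the problems considered.

For a sample $S$ of at most $m$ points, let

$$\mathcal L_S(u)=\sum_{l\in S}\ell_{x_l}(\phi_l\cdot u)+m\,b\cdot u+\frac{\lambda m}2|u|^2.$$

Let $u_S$ be its minimizer and $R_S$ its inverse Hessian at $u_S$. Every inverse Hessian of $\mathcal L_S$ has norm at most $1/(\lambda m)$. Set $\theta=m^{1/p-1/2}$. Since $p>4$, we have $m\theta^4\to0$.

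### A.2 Adding one point

**Lemma 2** *Let $x\sim Q$ be independent of $S$, with feature vector $\phi$. Let $(u,R)$ and $(u^+,R^+)$ correspond to $S$ and $S\cup\{x\}$. Put $w=\ell_x'(\phi\cdot u^+)$ and $\eta=\max_{l\in S}|\phi_l^\top R\phi|$. Then $\|\eta\|_p\le C\theta$, and the following hold.*

- *(a) $|u^+-u|\le C/\sqrt m$ and $|u^+-u+wR\phi|\le C\eta/\sqrt m$.*
- *(b) $(R^+)^{-1}=\widetilde R^{-1}+\ell_x''(\phi\cdot u^+)\phi\phi^\top$ for a matrix $\widetilde R\succ0$ with $\|\widetilde R-R\|\le C\eta/m$.*
- *(c) Let $y$ be admissible and independent of $S$, let $|y'|\le C\sqrt m$, and let $x$ be independent of $(S,y,y')$. Then*
$$\big\|\sqrt m\,|(R^+-R)y|\big\|_4\le C\theta,\qquad\|y'^\top(R^+-R)y\|_2\le C\theta^2.$$

*Proof.* Since $|R\phi_l|\le C/\sqrt m$, admissibility gives $\mathbb E\eta^p\le Cm^{1-p/2}$.

For $|t|\le C$, let $u(t)$ minimize $\mathcal L_S(v)+t\phi\cdot v$ over $v$, and let $R(t)$ be the inverse Hessian there. Then $u'(t)=-R(t)\phi$ and $u^+=u(w)$, which proves the first bound in (a).

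Let $\rho(t)=\max_l|\phi_l\cdot(u(t)-u)|$, so that $\rho(t)\le C$. By (A.1), the Hessians at $u(t)$ and $u$ are within a factor $e^{C\rho(t)}$ of each other in the semidefinite order. Hence

$$\|R^{-1/2}(R(t)-R)R^{-1/2}\|\le C\rho(t).$$

It follows that $|\phi_l^\top R(t)\phi|\le\eta+C\rho(t)$, and Gronwall's inequality gives $\rho(t)\le C\eta$. This proves (b), with $\widetilde R=R(w)$. Integrating $u'(t)$ gives

$$|R^{-1/2}(u^+-u+wR\phi)|\le C\eta,\tag{A.2}$$

which completes (a).

For (c), the Sherman–Morrison formula gives $R^+-\widetilde R=-\nu\widetilde R\phi\phi^\top\widetilde R$ with $0\le\nu\le C$. Moreover, $|y^\top\widetilde R\phi|\le|y^\top R\phi|+C\eta$, which has $L^4$ norm at most $C\theta$. The same holds for $y'$. Together with (b), this proves the first bound and reduces the second to an estimate of $y'^\top(\widetilde R-R)y$.

Put $\alpha_l=\phi_l^\top Ry'$, $\beta_l=\phi_l^\top Ry$ and $\beta=\max_l|\beta_l|$. As for $\eta$, we have $\|\beta\|_p\le C\theta$. Write $\ell_l''$ and $\ell_l'''$ for the derivatives of $\ell_{x_l}$ at $\phi_l\cdot u$. Then $\sum_l\ell_l''\alpha_l^2\le y'^\top Ry'\le C$, and likewise for the $\beta_l$.

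With $\Delta=\widetilde R^{-1}-R^{-1}$, we have $\widetilde R-R=-R\Delta R+R\Delta\widetilde R\Delta R$ and $\|R^{1/2}\Delta R^{1/2}\|\le C\eta$. A Taylor expansion of $\ell''$ in $\Delta$, using (A.1), therefore gives

$$y'^\top(\widetilde R-R)y=-z\cdot(u^+-u)+O(\eta^2),\qquad z=\sum_l\ell_l'''\alpha_l\beta_l\phi_l.$$

For any vector $v$,

$$|z\cdot v|\le C\beta\sum_l\ell_l''|\alpha_l||\phi_l\cdot v|\le C\beta|R^{-1/2}v|.$$

Thus $|R^{1/2}z|\le C\beta$, and (A.2) gives $|z\cdot(u^+-u)|\le C|\phi^\top Rz|+C\eta\beta$. The vector $Rz$ is independent of $x$ and has norm at most $C\beta/\sqrt m$. All terms therefore have $L^2$ norm $O(\theta^2)$. □

For the full sample of $m$ points, define

$$\bar u=\mathbb E\hat u,\qquad\Sigma=\operatorname{Cov}(\hat u),\qquad\bar R=\mathbb ER_S.$$

With $w_i=\ell_{x_i}'(\phi_i\cdot\hat u)$, the optimality condition is

$$\lambda\hat u+b+\frac1m\sum_iw_i\phi_i=0.\tag{A.3}$$

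Taking expectations shows that $|\bar u|\le C$. The Efron–Stein inequality and Lemma 2(a) show that $\operatorname{Tr}\Sigma\le C$. Let $y,y'$ be admissible and jointly independent of the sample. The Efron–Stein inequality, applied given $(y,y')$, and Lemma 2(c) give

$$\mathbb E\big(y'^\top(R_S-\bar R)y\big)^2\le Cm\theta^4=o(1)\qquad\text{for }|S|\in\{m-1,m\}.\tag{A.4}$$

Let $r=r(x)=\phi^\top\bar R\phi$, so that $0\le r\le C$. Let $g(h)=g_x(h)$ be the unique solution of $g=\ell_x'(h-rg)$. Then $g'=\ell_x''/(1+r\ell_x'')$, with $\ell''_x$ evaluated at $h-rg$. The functions $g,g',g''$ are uniformly bounded. For $|S|=m-1$, Lemma 2(a) and (A.4) give

$$\phi\cdot u^+=\phi\cdot u-rw+\varepsilon,\qquad w=g(\phi\cdot u+\varepsilon),\qquad\|\varepsilon\|_2=o(1).\tag{A.5}$$

Consequently,

$$\mathbb E\big|u^+-u+g(\phi\cdot u)R\phi\big|^2=o(1/m).\tag{A.6}$$

### A.3 Gaussian fluctuations

**Lemma 3** *Let $y,y'$ be admissible and jointly independent of the sample. There is $\omega=\omega(y,y')\ge0$ with $\mathbb E\omega=o(1)$ such that, conditionally on $(y,y')$,*

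$$\big|\operatorname{Cov}\big(G(y\cdot\hat u),\,y'\cdot\hat u\big)-y^\top\Sigma y'\ \mathbb EG'(y\cdot\hat u)\big|\le\omega$$

*for every $G$ whose derivative is bounded by $1$ and is $1$-Lipschitz. Moreover,*

$$\mathbb E_y\,d_W\big(\operatorname{Law}(y\cdot\hat u\mid y),\ \mathcal N(y\cdot\bar u,\,y^\top\Sigma y)\big)=o(1).\tag{A.7}$$

*Proof.* Let $X$ be the sample. Let $X^j$ share its first $j$ points, its other points being drawn independently. The martingale decomposition of a covariance gives, for square-integrable $F_1$ and $F_2$,

$$\operatorname{Cov}(F_1(X),F_2(X))=\sum_{j=1}^m\mathbb E\operatorname{Cov}_{x_j}\big(F_1(X),F_2(X^j)\big),\tag{A.8}$$

where the inner covariance is over $x_j$ alone. We apply this to $F_1=G(y\cdot\hat u)$ and $F_2=y'\cdot\hat u$.

Fix $j$. Let $(u,R)$ and $(u',R')$ correspond to $X$ and $X^j$ with $x_j$ deleted. Subtracting $G(y\cdot u)$ and $y'\cdot u'$ leaves the inner covariance unchanged. The two differences are

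$$-G'(y\cdot u)\,g(\phi_j\cdot u)\,\phi_j^\top Ry\qquad\text{and}\qquad-g(\phi_j\cdot u')\,\phi_j^\top R'y',$$

up to errors dominated, uniformly in $G$, by variables of $L^2$ norm $o(m^{-1/2})$. This follows from (A.6) and Lemma 2(a), since $\|y\cdot v\|_q\le C\||v|\|_q$ for $q\le4$ whenever $v$ is independent of $y$, and similarly for $y'$.

The two displayed terms have $L^2$ norm $O(m^{-1/2})$. Their means over $x_j$ have $L^2$ norm $O(1/m)$, because $|R\,\mathbb E_x[g\phi]|\le C/m$. Hence, up to an error of $L^1$ norm $o(1/m)$, the inner covariance equals $G'(y\cdot u)\Gamma_j/m$, where

$$\Gamma_j=v^\top\mathsf Mv',\qquad v=\sqrt m\,Ry,\qquad v'=\sqrt m\,R'y',\qquad\mathsf M=\mathbb E_x\big[g(\phi\cdot u)g(\phi\cdot u')\phi\phi^\top\big].$$

The quantities $|v|$, $|v'|$ and $\|\mathsf M\|$ are bounded.

We next show that $\Gamma_j$ concentrates given $(y,y')$. It depends on at most $2m$ independent points. Delete one of them, say $x_k$, from each sample that contains it, and let $\Delta$ denote the change caused by putting it back. Expand $\Delta\Gamma_j$ around the values without $x_k$. There are three kinds of terms.

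1. The terms $(\Delta v)^\top\mathsf Mv'$ and $v^\top\mathsf M\,\Delta v'$ have $L^2$ norm $O(\theta^2)$, by the second bound of Lemma 2(c).

2. For fixed $v,v'$, the function $(u,u')\mapsto v^\top\mathsf Mv'$ has bounded gradient and Hessian, by the third and fourth moment bounds. Thus $v^\top(\Delta\mathsf M)v'=z\cdot\Delta u+z'\cdot\Delta u'+O(1/m)$, where $z,z'$ are bounded and independent of $x_k$. By Lemma 2(a), this has $L^2$ norm $O(1/m+\theta/\sqrt m)=O(\theta^2)$.

3. The remaining terms contain at least two differences. We have $\|\Delta\mathsf M\|\le C/\sqrt m$, while $|\Delta v|$ and $|\Delta v'|$ have $L^4$ norm $O(\theta)$. These terms also have $L^2$ norm $O(\theta^2)$.

The Efron–Stein inequality now gives $\mathbb E\operatorname{Var}(\Gamma_j\mid y,y')\le Cm\theta^4=o(1)$.

We may therefore replace $\Gamma_j$ by its conditional mean. We may also replace $G'(y\cdot u)$ by $G'(y\cdot\hat u)$, by Lemma 2(a). Then (A.8) reads

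$$\operatorname{Cov}\big(G(y\cdot\hat u),y'\cdot\hat u\big)=\bar\Gamma\ \mathbb EG'(y\cdot\hat u)+\text{error},\qquad\bar\Gamma=\frac1m\sum_j\mathbb E[\Gamma_j\mid y,y'].$$

The error is bounded, uniformly in $G$, by a function of $(y,y')$ with mean $o(1)$. Taking $G(t)=t$ identifies $\bar\Gamma$ with $y^\top\Sigma y'$ up to the same error. This proves the first claim.

For (A.7), take $y'=y$ and $\sigma^2=y^\top\Sigma y$. For a $1$-Lipschitz test function, the solution of Stein's equation for $\mathcal N(y\cdot\bar u,\sigma^2)$ satisfies $|G'|\le1/\sigma$ and $|G''|\le2/\sigma^2$ [6, Lemma 2.4]. The distance in (A.7) is thus at most

$$\min\{2\sigma,\ \omega(1/\sigma+2/\sigma^2)\}\le2\omega^{1/3}+\omega^{2/3}.\qquad\square$$

### A.4 The limiting equations

For $x\sim Q$, put

$$\sigma^2=\phi^\top\Sigma\phi,\qquad h=\bar u\cdot\phi+\sigma Z,\qquad W=g(h),\qquad W'=g'(h).$$

Define

$$A=\mathbb E[W'\phi\phi^\top],\qquad M=\mathbb E[W^2\phi\phi^\top],\qquad J=(\lambda I+A)^{-1},\qquad B_*=JM^{1/2}/\sqrt m.$$

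The matrices $A,M,J$ are positive semidefinite with bounded operator norm, and $\|B_*\|_F\le C$. We claim that

$$|\lambda\bar u+b+\mathbb E[W\phi]|=o(1),\qquad\|\bar R-J/m\|_*=o(1),\qquad\|\Sigma-B_*B_*^\top\|_*=o(1).\tag{A.9}$$

In each case, we delete $x_1$, apply (A.5), and use Lemma 3 conditionally on $x_1$. The lemma also applies to the remaining $m-1$ points, since one more independent point changes a prediction by $O(m^{-1/2})$ in $L^2$.

The first relation follows by taking expectations in (A.3), since $\mathbb E[w_1\phi_1\cdot e]=\mathbb E[W\phi\cdot e]+o(1)$ uniformly over unit vectors $e$.

For the second, let $\|T\|\le1$, so that $T\phi$ is admissible. For the full sample, the identity $R_S^{-1}R_S=I$ gives

$$\frac{\operatorname{Tr}T}m=\lambda\operatorname{Tr}(T\bar R)+\mathbb E\big[\ell''_{x_1}(\phi_1\cdot\hat u)\,\phi_1^\top R_ST\phi_1\big].$$

By Lemma 2(b), $R_S\phi_1=\widetilde R\phi_1/(1+\ell''_{x_1}\phi_1^\top\widetilde R\phi_1)$. By (A.4), (A.5) and (A.7), the last expectation is

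$$\mathbb E[W'\phi^\top\bar RT\phi]+o(1)=\operatorname{Tr}(TA\bar R)+o(1).$$

Taking the supremum over $T$ gives $\|J^{-1}\bar R-I/m\|_*=o(1)$, as required.

For the third, (A.3) gives $\lambda\operatorname{Tr}(T\Sigma)=-\mathbb E[w_1(\hat u-\bar u)\cdot T\phi_1]$. Let $(u,R)$ correspond to the sample without $x_1$, and substitute $\hat u=u-w_1R\phi_1+O(\eta/\sqrt m)$. We obtain

$$\begin{aligned}\lambda\operatorname{Tr}(T\Sigma)&=-\mathbb E\big[g(\phi_1\cdot u)\,(u-\bar u)\cdot T\phi_1\big]+\mathbb E\big[w_1^2\,\phi_1^\top RT\phi_1\big]+o(1)\\&=-\mathbb E[W'\phi^\top\Sigma T\phi]+\mathbb E[W^2\phi^\top\bar RT\phi]+o(1).\end{aligned}$$

The second line uses both parts of Lemma 3, together with (A.4) and the bound $\|\phi^\top\Sigma T\phi\|_2\le C\operatorname{Tr}\Sigma$. Thus $\|J^{-1}\Sigma-M\bar R\|_*=o(1)$. Combined with the second relation, this proves (A.9).

Any admissible $y$ satisfies $\mathbb E|y^\top Ey|\le C\|E\|_*$ for a fixed matrix $E$. Hence (A.9) implies

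$$\|r-\phi^\top J\phi/m\|_1=o(1),\qquad\big\|(y^\top\Sigma y)^{1/2}-|B_*^\top y|\big\|_2=o(1).\tag{A.10}$$

### A.5 Identification of the limit

Let $F_*=h-rW$, so that $W=\ell_x'(F_*)$. By (A.5), (A.7) and (A.9), $\mathbb E\widehat V=V_*+o(1)$, where

$$V_*=\mathbb E\ell_x(F_*)+b\cdot\bar u+\frac\lambda2\big(|\bar u|^2+\|B_*\|_F^2\big).$$

Adding one point changes $\min\mathcal L_S$ by an amount between $\ell_x(\phi\cdot u^+)$ and $\ell_x(\phi\cdot u)$. Both are bounded in $L^2$, so the Efron–Stein inequality gives $\operatorname{Var}\widehat V=O(1/m)$. It remains to compare $V_*$ with $V$.

Let $\chi=WM^{-1/2}\phi$, using the pseudo-inverse. Then $\mathbb E\chi\chi^\top\preceq I$ and $M^{1/2}\chi=W\phi$. The triple $(\bar u,B_*,-\chi)$ is feasible in (4), and the argument of its loss is

$$\bar u\cdot\phi+|B_*^\top\phi|Z-W\phi^\top J\phi/m.$$

By (A.10), this differs from $F_*$ by $o(1)$ in $L^1$. Hence $V\le V_*+o(1)$.

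Conversely, let $(a,B,\psi)$ be feasible, and put $F=Y_{a,B}+\phi^\top B\psi/\sqrt m$. Gaussian integration by parts gives $\mathbb E[WZ\mid x]=\sigma\,\mathbb E[W'\mid x]$. For any orthogonal $U$, we have $|B_*^\top\phi||B^\top\phi|\ge\phi^\top B_*UB^\top\phi$. Since $W'\ge0$, maximizing over $U$ and using (A.10) yields

$$\mathbb E\big[W|B^\top\phi|Z\big]\ge\|B_*^\top AB\|_*-o(1)\|B\|_F.$$

Next, $\|\mathbb E\psi\chi^\top\|\le1$ and $M^{1/2}/\sqrt m=B_*^\top(\lambda I+A)$. Therefore

$$\frac{|\mathbb E[W\phi^\top B\psi]|}{\sqrt m}\le\frac{\|M^{1/2}B\|_*}{\sqrt m}\le\lambda\|B_*^\top B\|_*+\|B_*^\top AB\|_*.$$

Together, these bounds give

$$\mathbb E[WF]\ge a\cdot\mathbb E[W\phi]-\lambda\|B_*^\top B\|_*-o(1)\|B\|_F.$$

For $F_*$, the same integration by parts and (A.10) give

$$\begin{aligned}\mathbb E[WF_*]&=\bar u\cdot\mathbb E[W\phi]+\operatorname{Tr}(B_*^\top AB_*)-\operatorname{Tr}(JM)/m+o(1)\\&=\bar u\cdot\mathbb E[W\phi]-\lambda\|B_*\|_F^2+o(1).\end{aligned}$$

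By convexity, $\ell_x(F)\ge\ell_x(F_*)+W(F-F_*)$. Using the first relation in (A.9), we conclude that the objective of $(a,B,\psi)$ is at least

$$V_*+\frac\lambda2\varrho^2-o(1)(1+\varrho)\ \ge\ V_*+\frac\lambda4\varrho^2-o(1),$$

where

$$\begin{aligned}\varrho^2&=|a-\bar u|^2+\|B\|_F^2+\|B_*\|_F^2-2\|B_*^\top B\|_*\\&=|a-\bar u|^2+\min_{U\text{ orthogonal}}\|B-B_*U\|_F^2.\end{aligned}$$

Thus $V=V_*+o(1)$. Moreover, any triple within $\delta$ of the infimum has $\varrho^2\le4\delta/\lambda+o(1)$. With (A.7) and (A.10) for $y=\phi_0$, this proves the statement about predictions. □

## B Proof of Theorem 2

Theorem 1 gives approximate separation below the threshold and approximate balance above it. We make the first exact with a restricted isometry property, and the second with a small reserve of independent points. Constants may depend on $\epsilon$.

### B.1 Below the threshold

We use the following special case of results of Guédon, Litvak, Pajor and Tomczak-Jaegermann [14, Theorems 2.1 and 3.1]. Let $\phi_1,\dots,\phi_m$ be i.i.d. with $|\phi_i|^2=D$, let (R1) hold with $p>4$, and let $cD\le m\le CD$. Then there is $\delta_0>0$ such that, with probability tending to one,

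$$\tfrac12D|z|^2\le\Big|\sum_iz_i\phi_i\Big|^2\le\tfrac32D|z|^2$$

for all $z$ with at most $k_0=\lfloor\delta_0m\rfloor$ nonzero coordinates.

On this event, let $q$ be a probability vector with $\sum_iq_i\phi_i=0$. Split $q$ into blocks $q^0,q^1,\dots$ of size $k_0$, in decreasing order of its coordinates. Then $\sum_{j\ge1}|q^j|\le1/\sqrt{k_0}$, and the isometry bounds give $|q^0|\le\sqrt3\sum_{j\ge1}|q^j|$. Hence

$$|q|\le C_0/\sqrt m.\tag{B.1}$$

By monotonicity in $m$, we may take $m=\lfloor(1-\epsilon)m^*\rfloor$. By (6), there is a normalized pair $(a,B)$ such that $Y=Y_{a,B}$ satisfies $N_B(Y_+)<(1-\epsilon/3)/\sqrt m$. Lemma 1(a) and (c) give $\operatorname{Tr}B\ge c\sqrt D$. Lemma 1(b) and subadditivity give, for a small $c_1>0$,

$$N_B\big(Y_++c_1\phi^\top B\phi/\sqrt m\big)<1/\sqrt m.$$

Thus there is $\psi$ with $\mathbb E\psi\psi^\top\preceq I$ such that

$$F:=Y+\phi^\top B\psi/\sqrt m\le-c_1\phi^\top B\phi/\sqrt m\le0.$$

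Fix $\gamma>0$. By Lemma 1(d), there is $t>0$ with $\Pr[F>-t]\le\gamma$ for large $D$. Apply Theorem 1 with $b=0$, $\lambda=\gamma t^2$ and

$$\ell(z)=\max_{0\le w\le L}\{2w(1+z)-w^2\},$$

where $L\ge1$ is chosen below. This loss equals $(1+z)_+^2$ when $1+z\le L$. The triple $(a/t,B/t,\psi)$ shows that $V\le2\gamma$. Hence $\mathbb E\widehat V\le3\gamma$ for large $D$.

Let $v_i=(1+\phi_i\cdot\hat u)_+$, and let $u_{-i}$ be the minimizer without point $i$. Comparison with $u=0$ gives $|u_{-i}|^2\le2/\lambda$. Since $\ell$ is nondecreasing, $\phi_i\cdot\hat u\le\phi_i\cdot u_{-i}$. Therefore $\mathbb Ev_i^4\le C(1+\lambda^{-2})$, independently of $L$. We also have $v_i^2\le\ell(\phi_i\cdot\hat u)+v_i^4/L^2$. Choosing $L$ large gives $\mathbb E|v|^2\le4\gamma m$.

If a probability vector $q$ satisfies $\sum_iq_i\phi_i=0$ and (B.1), then

$$1=\sum_iq_i(1+\phi_i\cdot\hat u)\le|q||v|\le C_0|v|/\sqrt m.$$

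By Markov's inequality, the probability that (1) is solvable is at most $4\gamma C_0^2+o(1)$. Since $C_0$ does not depend on $\gamma$, this probability tends to zero.

### B.2 Above the threshold

By monotonicity, we may assume that $m=O(D)$. Split the sample into batches of sizes $m_1=\lceil(1+\epsilon/2)m^*\rceil$ and $m_2=m-m_1\ge cD$.

*Step 1: a uniform violation.* We claim that there is $c_2>0$ such that, for large $D$, every normalized pair and every $\psi$ with $\mathbb E\psi\psi^\top\preceq I$ satisfy

$$\mathbb EF_+\ge c_2,\qquad\text{where }F=Y_{a,B}+\phi^\top B\psi/\sqrt{m_1}.\tag{B.2}$$

Suppose instead that $\mathbb EF_+\to0$ along a subsequence. Put $\nu=|\phi^\top B\psi|/\sqrt{m_1}$ and $\zeta=\min\{(Y_{a,B})_+,F_+\}$, so that $(Y_{a,B})_+\le\nu+\zeta$. Changing the sign of $\psi$ pointwise shows that $N_B(\nu)\le1/\sqrt{m_1}$. Since $\|\zeta\|_1\to0$ and $\|\zeta\|_p\le C$, we have $\|\zeta\|_4\to0$. Lemma 1(a) and (c) then give $\operatorname{Tr}B\ge c\sqrt D$.

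For $\tau>0$, let $B_1=B+\tau I/\sqrt D$. Then $B_1^2\succeq B^2$ and $(Y_{a,B_1})_+\le\nu+\zeta+\tau|Z|$. By (6) and Lemma 1(b) and (d),

$$\frac1{\sqrt{m^*}}-\frac1{\sqrt{m_1}}\le\frac C{\sqrt D}\left\|\frac{\zeta+\tau|Z|}{\tau+\phi^\top B\phi/\sqrt D}\right\|_4\le\frac C{\sqrt D}\Big(\frac{\|\zeta\|_4}\tau+\frac\tau t+\gamma^{1/4}\Big),$$

where $t$ depends on $\gamma$. The left-hand side is at least $c/\sqrt D$. Choosing $\gamma$ small, then $\tau$ small, and then $D$ large gives a contradiction. This proves (B.2).

*Step 2: approximate balance.* Apply Theorem 1 to the first batch with $\ell(t)=Lt_+$, $L=1/c_2$, $\lambda=1$ and $|b|\le1$. By (B.2) and homogeneity, $V=0$. Let

$$\mathcal Z=\Big\{\frac1{m_1}\sum_{i\le m_1}w_i\phi_i:w\in[0,L]^{m_1}\Big\}.$$

By (5),

$$\sup_{|b|\le1}\mathbb E\operatorname{dist}(b,\mathcal Z)^2\to0.\tag{B.3}$$

*Step 3: exact balance.* The support function of $\mathcal Z$ is $h_{\mathcal Z}(u)=\frac L{m_1}\sum_{i\le m_1}(\phi_i\cdot u)_+$. Let $\mathcal U$ be the set of unit vectors with $h_{\mathcal Z}(u)\le c_3$, for a small constant $c_3$. We show that the second batch covers these remaining directions, if there are any.

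By (R1) and (R2), there is a constant $L'$ such that $f(t)=\min\{t_+,L'\}$ satisfies $\mathbb Ef(\phi\cdot u)\ge1/(2\kappa)$ for all unit $u$. Let $z=\frac1{m_2}\sum_{i>m_1}\varepsilon_i\phi_i$, with independent random signs $\varepsilon_i$. Then $\mathbb E|z|^2=D/m_2\le C$. Conditionally on the first batch, symmetrization and contraction give

$$\begin{aligned}\mathbb E\sup_{u\in\mathcal U}\Big[\mathbb Ef(\phi\cdot u)-\frac1{m_2}\sum_{i>m_1}f(\phi_i\cdot u)\Big]&\le2\,\mathbb E\sup_{u\in\mathcal U}u\cdot z\\&\le2\,\mathbb E\Big[|z|\big(c_3+\operatorname{dist}(z/|z|,\mathcal Z)\big)\Big].\end{aligned}$$

The vector $z$ is independent of $\mathcal Z$, so the distance term tends to zero in probability by (B.3). Choose $c_3$ such that $2c_3\mathbb E|z|\le1/(8\kappa)$. By McDiarmid's inequality, with probability tending to one, the average of $f(\phi_i\cdot u)$ over the second batch is at least $1/(4\kappa)$ for all $u\in\mathcal U$. Combining the two batches, we obtain

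$$\frac1m\sum_{i=1}^m(\phi_i\cdot u)_+\ge c\qquad\text{for all unit vectors }u.$$

Equivalently, the set $\{\frac1m\sum_iw_i\phi_i:w\in[0,1]^m\}$ contains the ball of radius $c$ about the origin.

Let $\bar\phi$ be the sample mean. Then $|\bar\phi|^2$ has bounded expectation and variance $O(1/m+D/m^2)$, so $|\bar\phi|\le C$ with probability tending to one. Hence $-\bar\phi=\frac1m\sum_iw_i\phi_i$ for some $w\in[0,C]^m$. The weights $q_i\propto(1+w_i)/|\xi(x_i)|$ solve (1) and have the stated property. □

## C Proof of Theorem 3

By (R2), $\mathbb E(Z+a\cdot\phi)_+^2\ge|a|^2/\kappa^2$, so the minimum defining $s$ is attained at a bounded vector. Lemma 1(c) with $B$ proportional to $I$ gives $s\ge c$, and $a=0$ gives $s\le1/2$.

*Lower bound on $m^*$.* Let $a$ attain $s$, and take $B=I/\sqrt D$, so that $Y=Y_{a,B}=a\cdot\phi+Z$. By (7), the matrix $M=\mathbb E[Y_+^2\phi\phi^\top]$ satisfies $\|M-sI\|_*=o(D)$. Fix $\gamma>0$, and let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue at most $s+\gamma$. Then $I-\Pi$ has rank $o(D)$.

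The choice $\psi=Y_+\Pi\phi/\sqrt D$ shows that $Y_+|\Pi\phi|^2/D$ has cost at most $\sqrt{(s+\gamma)/D}$. The variable $|(I-\Pi)\phi|^2/D$ lies in $[0,1]$ and tends to zero in mean. Its product with $Y_+$ therefore tends to zero in $L^4$, and has cost $o(1/\sqrt D)$ by Lemma 1(b). By subadditivity, $1/m^*\le(s+\gamma+o(1))/D$.

*Upper bound on $m^*$.* Let $(a,B)$ be a normalized pair within a factor $1+o(1)$ of the infimum in (6), and put $Y=Y_{a,B}$. By Lemma 1, $\operatorname{Tr}B\ge c\sqrt D$.

Let $L\to\infty$ slowly. Let $B_0$ be the part of $B$ with eigenvalues at most $L/\sqrt D$, and put $\beta=\|B_0\|_F$. Since $\operatorname{Tr}(B-B_0)\le\sqrt D/L$, we have $\operatorname{Tr}B\le(\beta+o(1))\sqrt D$, and hence $\beta\ge c$. By (7),

$$|B_0\phi|-\beta\to0\qquad\text{and}\qquad(\phi^\top B\phi-\operatorname{Tr}B)/\sqrt D\to0$$

in $L^1$. By (R1), both limits also hold in $L^2$. The function $\sigma\mapsto\mathbb E(t+\sigma Z)_+^2$ is nondecreasing for $\sigma\ge0$, and $|B\phi|\ge|B_0\phi|$. Hence $\|Y_+\|_2\ge\beta\sqrt s-o(1)$.

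If $\phi^\top B\psi\ge Y_+$, the Cauchy–Schwarz inequality gives

$$\mathbb EY_+^2\le\big(\mathbb E[Y_+^2\phi^\top B\phi]\big)^{1/2}\big(\mathbb E[\psi^\top B\psi]\big)^{1/2}\le(1+o(1))\,\|Y_+\|_2\operatorname{Tr}(B)\,\|\mathbb E\psi\psi^\top\|^{1/2}.$$

Therefore $N_B(Y_+)\ge(1-o(1))\sqrt{s/D}$, that is, $m^*\le(1+o(1))D/s$. Since $\gamma$ was arbitrary, the two bounds prove the theorem. □
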